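# SHARP ERROR THRESHOLDS FOR AN EXTRAPOLATED PARALLEL ALGORITHM

Claude

*Autonomous unpublished manuscript*

The extrapolated parallel algorithm seeks a common fixed point of finitely many $\mathfrak T$-class operators. We study it, with equal weights, a constant relaxation $\lambda\in\,]0,2[$, and the usual demiclosedness assumption, when the extrapolation parameter is computed from inexact operator values. For worst-case errors bounded by $\varepsilon_n>0$ and extrapolation capped at $\Lambda_n$, weak convergence on all consistent problems holds if and only if $\sum\Lambda_n\varepsilon_n<+\infty$. Without a cap, therefore, no accuracy suffices. For independent isotropic Gaussian errors in $\mathbb R^N$, $N\ge2$, the uncapped algorithm has the critical summability exponent $\min\{2,(N-2)(2-\lambda)/\lambda\}$. It tolerates all summable Gaussian errors of this kind if and only if $\lambda\le 2(N-2)/(N-1)$.

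## 1. INTRODUCTION

The block-iterative method of Combettes [7, Algo. 6.1] accepts summable errors in the evaluation of the operators. It also allows the long extrapolated steps that originate in [11], [12]. However, it never does both at once: its extrapolation parameter is reset to 1 as soon as an error with positive weight is present. This paper determines how far that restriction can be lifted in the fully parallel case.

Recall that an operator $T$ on a real Hilbert space $\mathcal H$ belongs to the class $\mathfrak T$ of [3] if
$$(\forall x\in\mathcal H)(\forall z\in\operatorname{Fix}T)\quad \|Tx-x\|^2\le\langle z-x\mid Tx-x\rangle. \tag{1}$$
Projectors, resolvents, and subgradient projectors are examples [7, Prop. 2.2].

**Definition 1.1** A *problem* is a family $(T_i)_{1\le i\le m}$ in $\mathfrak T$, $m\ge2$, such that $S=\bigcap_i\operatorname{Fix}T_i\ne\varnothing$ and each $T_i-\operatorname{Id}$ is demiclosed at $0$. The latter means that $x_k\rightharpoonup x$ and $T_ix_k-x_k\to0$ imply $T_ix=x$.

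**Algorithm 1.2** Fix $\lambda\in\,]0,2[$, caps $(\Lambda_n)_{n\ge0}$ in $[1,+\infty]$, and $x_0\in\mathcal H$. At iteration $n$, the inexact displacements $v_{i,n}=T_ix_n+e_{i,n}-x_n$ are available. Set
$$y_n=\frac1m\sum_{i=1}^m v_{i,n},\qquad L_n=\frac{\frac1m\sum_{i=1}^m\|v_{i,n}\|^2}{\|y_n\|^2},\qquad x_{n+1}=x_n+\lambda\min\{L_n,\Lambda_n\}\,y_n, \tag{2}$$
with $L_n=1$ if $y_n=0$. The algorithm is *uncapped* if $\Lambda_n\equiv+\infty$.

Extrapolation with exact operator values is analyzed in [1], [5], [6], and with random activation and relaxation in [8]. Resilience to perturbations of nonextrapolated methods is studied in [2], [4], [7]. We are not aware of earlier sharp results in which the errors enter the quotient $L_n$ itself.

Section 2 collects two facts about a single step. In Section 3 we show that $\sum\Lambda_n\varepsilon_n<+\infty$ is the exact condition for worst-case errors bounded by $\varepsilon_n$. The rest of the paper concerns the uncapped algorithm in $\mathbb R^N$ with independent isotropic Gaussian errors of size $\varepsilon_n$. Here the outcome is governed by
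$$q=\frac{(N-2)(2-\lambda)}{\lambda}. \tag{3}$$
The extrapolated step acts on $y_n$ essentially as an inversion in a sphere, and Section 4 proves a moment inequality for the inverse of a Gaussian vector. In Section 5 this inequality yields almost sure convergence whenever $\sum\varepsilon_n^p<+\infty$ for some $p\in\,]0,2]$ with $p<q$.

We then construct an example showing that $q$ cannot be improved. Whenever $q<2$ and $\kappa>0$ satisfies $\kappa q<1$, there is a two-operator problem on which the exact algorithm is $x_{n+1}=(1-\lambda)x_n$, whereas errors of size $(n+1)^{-\kappa}$ make the orbit almost surely unbounded. In the plane, this happens at every polynomial accuracy.

**Notation.** The scalar product is $\langle\cdot\mid\cdot\rangle$, weak convergence is denoted by $\rightharpoonup$, and $d_H$ is the distance to a set $H$. The subgradient projector of a continuous convex function $f$ fixes $x$ if $f(x)\le0$. Otherwise it maps $x$ to $x-f(x)s/\|s\|^2$, where $s$ is a selected subgradient at $x$. For $p>0$, $\ell^p$ is the set of $p$-summable real sequences. $\mathsf P$ and $\mathsf E$ denote probability and expectation.

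## 2. THE EXTRAPOLATED STEP

Fix a problem, $x\in\mathcal H$, $z\in S$, and errors $(e_i)_{1\le i\le m}$. Throughout, we write $a=z-x$, $r=\|a\|$, $u_i=T_ix-x$, and
$$g=\frac1m\sum_iu_i,\qquad Q=\frac1m\sum_i\|u_i\|^2,\qquad y=\frac1m\sum_i(u_i+e_i),\qquad \widetilde Q=\frac1m\sum_i\|u_i+e_i\|^2 .$$
A subscript $n$ is added when $x=x_n$. By convexity, $\|y\|^2\le\widetilde Q$, so that $L_n\ge1$. By (1),
$$\|g\|^2\le Q\le\langle a\mid g\rangle\le r\|g\|,\qquad\text{and hence}\qquad Q\le r^2. \tag{4}$$

When $y\ne0$, the uncapped update is $x^+=x+\lambda\widetilde Qy/\|y\|^2$. We shall use the classical inversion identity, which is verified by squaring: for $a\ne0$, $y\neq0$, and $c\in\mathbb R$,
$$\Big\|a-\frac{c\,y}{\|y\|^2}\Big\|=r\,\frac{\|y-b\|}{\|y\|},\qquad\text{where}\quad b=\frac{c\,a}{r^2}. \tag{5}$$

## 3. WORST-CASE ERRORS

**Theorem 3.1** *Fix $\lambda\in\,]0,2[$, $(\Lambda_n)_{n\ge0}$ in $[1,+\infty]$, and $(\varepsilon_n)_{n\ge0}$ in $]0,+\infty[$.*

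(i) *If $\sum\Lambda_n\varepsilon_n<+\infty$, then, for every problem, every orbit of Algorithm 1.2 with $\|e_{i,n}\|\le\varepsilon_n$ converges weakly to a point in $S$.*

(ii) *If $\sum\Lambda_n\varepsilon_n=+\infty$, there is a problem in $\mathbb R^3$ with an unbounded orbit such that $\|e_{i,n}\|\le\varepsilon_n$. It consists of the subgradient projectors of two $1$-Lipschitz convex functions.*

*Proof.* (i): Fix $z\in S$ and put $L=\min\{L_n,\Lambda_n\}$. By (4),
$$\langle a_n\mid y_n\rangle\ge Q_n-\varepsilon_nr_n\qquad\text{and}\qquad L\|y_n\|^2\le\widetilde Q_n\le Q_n+2\varepsilon_nr_n+\varepsilon_n^2 .$$
Therefore
$$\begin{aligned}r_{n+1}^2&\le r_n^2-\lambda(2-\lambda)LQ_n+12L\varepsilon_nr_n+4L\varepsilon_n^2\\&\le(r_n+6\Lambda_n\varepsilon_n)^2-\lambda(2-\lambda)Q_n .\end{aligned}$$
In particular $r_{n+1}\le r_n+6\Lambda_n\varepsilon_n$, so the orbit is quasi-Fejér of Type I relative to $S$. It follows that $(r_n)$ converges and, in turn, that $Q_n\to0$. By demiclosedness, all weak cluster points lie in $S$. A quasi-Fejér sequence with this property converges weakly to a point in $S$ [7, Prop. 3.2 and Thm. 3.8].

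(ii): We construct the orbit first and the functions afterwards. Put
$$\alpha_n=\min\{1,\Lambda_n\varepsilon_n/2\},\qquad M_n=\max\{1,2\alpha_n/\varepsilon_n\},\qquad \eta_n=\alpha_n/M_n .$$
Then $\sum\alpha_n=+\infty$, $M_n\le\Lambda_n$, and $\eta_n\le\varepsilon_n/2$. Next, put
$$A_n=\frac4\lambda+\sum_{k\le n}\alpha_k,\qquad \delta_n=\frac{\alpha_n}{A_n^2},\qquad D_n=\frac{\lambda\alpha_n}{4A_n}.$$
We have $\delta_n\le D_n$. By the Abel–Dini theorem, $\sum\delta_n<+\infty$ and $\sum D_n=+\infty$. Define an unbounded sequence by
$$x_n=\Big(t_n,\,0,\,\sum_{k<n}D_k\Big),\qquad\text{where}\quad t_n=\sum_{k\ge n}\delta_k .$$
Let $y_n=(x_{n+1}-x_n)/(\lambda M_n)$ and $h_n=\sqrt{M_n-1}\,\|y_n\|$. Then
$$\|y_n\|\le\frac{\eta_n}{2A_n}\le\frac{\eta_n}4\qquad\text{and}\qquad h_n^2\le\frac{\eta_n\delta_n}4. \tag{6}$$
If the inexact displacements are $v_n^\pm=y_n\pm(0,h_n,0)$, then $L_n=M_n$ and (2) maps $x_n$ to $x_{n+1}$. As exact displacements we prescribe
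$$u_n^\pm=\begin{cases}(-\eta_n,\pm h_n,0)&\text{if }\eta_n\le\delta_n/2,\\ (-\delta_n/2,0,0)&\text{otherwise.}\end{cases}$$
In both cases, (6) gives
$$\|v_n^\pm-u_n^\pm\|\le2\eta_n\le\varepsilon_n\qquad\text{and}\qquad \|u_n^\pm\|^2\le\langle x_{n+1}-x_n\mid u_n^\pm\rangle .$$
Consequently, the half-space
$$H_n^\pm=\{x\in\mathbb R^3\mid\langle x-x_n\mid u_n^\pm\rangle\ge\|u_n^\pm\|^2\}$$
contains every point $(t,0,\zeta)$ with $t\le t_{n+1}$. In particular, it contains the third coordinate axis and all later iterates. The projection of $x_n$ onto it is $x_n+u_n^\pm$, and $0<\|u_n^\pm\|\le t_0$.

Now set $\omega_0=1$, $\omega_{k+1}=\omega_k\|u_k^\pm\|/(2t_0)$, and
$$f_\pm=\sup_{k\ge0}\,\omega_kd_{H_k^\pm}.$$
These functions are convex, $1$-Lipschitz, and zero at the origin. Their subgradient projectors $T_\pm$ satisfy $f_\pm(x)\le\|T_\pm x-x\|$, so they form a problem.

At $x_n$, the terms of index $k<n$ in the supremum vanish. The term of index $n$ equals $\omega_n\|u_n^\pm\|$, and each later term is at most $\omega_{n+1}t_0$, which is half of that. All the terms being $1$-Lipschitz, $f_\pm$ agrees with $\omega_nd_{H_n^\pm}$ near $x_n$. Hence $T_\pm x_n=x_n+u_n^\pm$, as required. □

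**Remark 3.2** For $\Lambda_n\equiv1$, item (i) is the summability condition of [7, Thm. 6.6]. Item (ii) shows that this theorem becomes false if the safeguard in [7, Algo. 6.1] is removed and $L_n$ is computed from the inexact values. This is so however fast the errors are required to decay, and even for the subgradient projections of [7, Thm. 6.9].

## 4. A GAUSSIAN INEQUALITY

In this section $N\ge2$, $g\in\mathbb R^N$, and $Y$ is a Gaussian vector with mean $g$ and identity covariance. Put
$$k(t)=(1+2t)^{-N/2-1}\exp\Big(-\frac{t\|g\|^2}{1+2t}\Big)\qquad\text{and}\qquad\psi=\int_0^\infty k(t)\,dt .$$
Completing the square gives, for $t\ge0$,
$$\mathsf E\,e^{-t\|Y\|^2}=(1+2t)k(t)\qquad\text{and}\qquad\mathsf E\big(Ye^{-t\|Y\|^2}\big)=k(t)g. \tag{7}$$

**Lemma 4.1** *Suppose that $N\ge3$. Then*

(i) $\psi\le1$ *and* $\psi\|g\|^2\le1$.

(ii) $\int_0^\infty2t\,k(t)\,dt\le2\psi/(N-2)$.

(iii) $\mathsf E(Y/\|Y\|^2)=\psi g$ *and* $\mathsf E\|Y\|^{-2}=\int_0^\infty(1+2t)k(t)\,dt\le3\psi$.

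*Proof.* (i): The substitution $s=t/(1+2t)$ gives $\psi\le\int_0^{1/2}e^{-s\|g\|^2}ds$.

(ii): We have
$$\int_0^\infty(1+2t)^{-N/2-1}dt=\frac1N,\qquad\int_0^\infty2t(1+2t)^{-N/2-1}dt=\frac2{N(N-2)}. \tag{8}$$
Thus $\big(2t-2/(N-2)\big)(1+2t)^{-N/2-1}$ has integral zero. It changes sign once, from negative to positive. Multiplying it by the nonincreasing exponential factor in $k$ therefore makes its integral nonpositive.

(iii): Integrate (7) over $t$ and use (ii). □

For $b\in\mathbb R^N$ and $\nu\ge0$, define
$$F=\frac{\|Y-b\|^2+\nu}{\|Y\|^2}\qquad\text{and}\qquad\Delta=2\langle g\mid b\rangle-\|b\|^2 .$$

**Lemma 4.2** *Let $\beta\in\,]0,1[$. There is a positive measure $\mu$ on $]0,1[$, depending only on $\beta$, such that $\int\tau\,d\mu=\beta$, $\int\tau(1-\tau)\,d\mu=\beta^2$, and*
$$\mathsf EF^\beta-1=\int_0^1\!\!\int_0^\infty\frac{1+2t}{t}\,k(t)\big(1-e^{-\theta(t,\tau)}\big)\,dt\,d\mu(\tau), \tag{9}$$
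*where*
$$\theta(t,\tau)=\frac{t}{1+2t}\Big(2t\,\tau(1-\tau)\|b\|^2-\tau\Delta+(1+2t)\tau\nu\Big).$$

*Proof.* By scaling, there is a constant $c_\beta>0$ such that
$$(\forall\zeta>0)\quad\zeta^\beta=c_\beta\int_0^\infty\log(1+\zeta/u)\,u^{\beta-1}du .$$
Subtract the same formula at $\zeta=1$ and put $\tau=1/(1+u)$. This gives a positive measure $\mu$ such that
$$\zeta^\beta-1=\int_0^1\log\big(1+\tau(\zeta-1)\big)\,d\mu(\tau). \tag{10}$$
Differentiating once and twice at $\zeta=1$ yields $\int\tau\,d\mu=\beta$ and $\int\tau^2d\mu=\beta(1-\beta)$.

Next, $1+\tau(F-1)=G_\tau/\|Y\|^2$, where
$$G_\tau=\|Y-\tau b\|^2+\tau(1-\tau)\|b\|^2+\tau\nu .$$
Since $\|g-\tau b\|^2=\|g\|^2-\tau\Delta-\tau(1-\tau)\|b\|^2$, applying (7) to $Y-\tau b$ gives
$$\mathsf E\,e^{-tG_\tau}=(1+2t)k(t)e^{-\theta(t,\tau)} .$$
Now take $\zeta=F$ in (10), insert Frullani's formula
$$\log\frac{G_\tau}{\|Y\|^2}=\int_0^\infty\big(e^{-t\|Y\|^2}-e^{-tG_\tau}\big)\frac{dt}t,$$
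and take expectations. Fubini's theorem applies. Indeed, for fixed $Y$ the integrand has the sign of $F-1$, and $\mathsf EF^\beta<+\infty$ because $2\beta<N$. □

**Proposition 4.3** *Suppose that $N\ge3$ and $p\in\,]0,2]$. Then*
$$\mathsf EF^{p/2}\le1-\frac{p\,\psi}2\Big(2\langle g\mid b\rangle-\Big(1+\frac p{N-2}\Big)\|b\|^2-3\nu\Big). \tag{11}$$

*Proof.* Suppose that $\beta=p/2<1$. Using $1-e^{-\theta}\le\theta$ in (9), we get
$$\mathsf EF^\beta-1\le\int_0^\infty k(t)\big(2t\beta^2\|b\|^2-\beta\Delta+(1+2t)\beta\nu\big)\,dt,$$
and Lemma 4.1 gives (11). For $p=2$, let $\beta\uparrow1$ and use Fatou's lemma. □

**Remark 4.4** The field $y/\|y\|^2$ and the factor $N-2$ are familiar from James–Stein estimation [10], and the case $p=2$ of (11) is a computation of that kind. Formula (10) is the standard representation of a fractional power as a mixture of logarithms; see [13].

## 5. GAUSSIAN ERRORS

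Henceforth $\mathcal H=\mathbb R^N$ with $N\ge2$, the operators are Borel measurable, and Algorithm 1.2 is uncapped. The errors are
$$e_{i,n}=\varepsilon_n\xi_{i,n}, \tag{12}$$
where the numbers $\varepsilon_n>0$ are deterministic and the $\xi_{i,n}$ are independent standard Gaussian vectors. In a step with error size $\varepsilon$, the average $y$ is a Gaussian vector $Y$ with mean $g$ and covariance $\sigma^2\operatorname{Id}$, where $\sigma=\varepsilon/\sqrt m$.

### 5.1. Convergence

We first establish a quasi-Fejér property in $p$th mean.

**Proposition 5.1** *Suppose that $N\ge3$, that $p\in\,]0,2]$, and that*
$$p<q\qquad\text{or}\qquad p=q\le1. \tag{13}$$
*Then there is a constant $C$, depending only on $(N,m,\lambda,p)$, such that every step with error size $\varepsilon$, on any problem, satisfies*
$$(\forall z\in S)\quad\mathsf E\|x^+-z\|^p\le\|x-z\|^p+C\varepsilon^p. \tag{14}$$

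*Proof.* Only (4) will be used, so we may rescale and assume that $\sigma=1$. The letter $C$ denotes constants depending only on $(N,m,\lambda,p)$. Put $w=Q\sqrt\psi$. By (4) and Lemma 4.1(i),
$$w\le r\qquad\text{and}\qquad Q\psi\le w. \tag{15}$$

*Step 1: Conditioning on $Y$.* Let $\bar e$ be the average of the errors. The variable
$$V=\widetilde Q-\|Y\|^2=\frac1m\sum_i\|u_i-g+e_i-\bar e\|^2$$
is independent of $Y$. It is noncentral chi-square with $f=(m-1)N$ degrees of freedom and noncentrality $Q-\|g\|^2$. Hence
$$\mathsf EV=Q-\|g\|^2+f\qquad\text{and}\qquad v:=\lambda^2\operatorname{Var}V\le C(Q+1).$$
Identify $\mathbb R^N$ with $\mathbb R^N\times\{0\}\subset\mathbb R^{N+1}$ and define
$$X=\Big(a-\frac{\lambda QY}{\|Y\|^2},\ \frac{\sqrt v}{\|Y\|}\Big),\qquad U=\lambda\big(\|Y\|^2-\|g\|^2+f\big)\frac Y{\|Y\|^2}.$$
Since $z-x^+=a-\lambda(\|Y\|^2+V)Y/\|Y\|^2$, we have $\mathsf E(\|z-x^+\|^2\mid Y)=\|X-U\|^2$. By Jensen's inequality,
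$$\mathsf E\|z-x^+\|^p\le\mathsf E\|X-U\|^p. \tag{16}$$

*Step 2: Moment bounds.* By Lemma 4.1, $\mathsf EU=\lambda(1-\psi\|g\|^2+f\psi)g$ is a nonnegative multiple of $g$. Moreover, with $\xi=Y-g$,
$$\|U\|\le\lambda\Big(2\|\xi\|+\frac{\|\xi\|^2+f}{\|Y\|}\Big).$$
The product of $(\|\xi\|^2+f)^2$ with the Gaussian density is bounded and integrable, and $\|\cdot\|^{-2}$ is integrable on the unit ball. Thus $\mathsf E\|U\|^2$ is bounded independently of $g$. Using also (4), (15), and Lemma 4.1(iii), we obtain
$$\langle a\mid\mathsf EU\rangle\ge0,\qquad\mathsf E\|U\|^2\le C,\qquad\mathsf E\|X-a\|^2\le3\psi(\lambda^2Q^2+v)\le C(w+1)^2. \tag{17}$$
If $r\le1$, then $w\le1$, and (14) follows from (16) and (17). Assume from now on that $r>1$.

*Step 3: Inversion.* By (5), $\|X\|^2=r^2F$ with $b=\lambda Qa/r^2$ and $\nu=v/r^2$. Here $\|b\|^2=\lambda^2Q^2/r^2$ and, by (4), $\langle g\mid b\rangle\ge\lambda Q^2/r^2$. Proposition 4.3 and (15) give
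$$\mathsf E\|X\|^p\le r^p+r^{p-2}\big(C(w+1)-cw^2\big),\qquad\text{where}\quad c=\frac{p\lambda^2(q-p)}{2(N-2)}\ge0. \tag{18}$$

*Step 4: Conclusion.* If $p\le1$, then $\|X-U\|^p\le\|X\|^p+\|U\|^p$ and $r^{p-2}(w+1)\le2$. Hence (14) follows from (16)–(18).

If $p>1$, then $c>0$ by (13). The function $\varphi=\|\cdot\|^p$ is convex and differentiable, and
$$(\forall x'\in\mathbb R^{N+1})\quad\|\nabla\varphi(x')-\nabla\varphi(a)\|\le Cr^{p-2}\|x'-a\| .$$
Indeed, by homogeneity one may take $r=1$, and $\nabla\varphi$ is smooth near the unit sphere and grows at most linearly. Therefore
$$\begin{aligned}\varphi(X-U)&\le\varphi(X)-\langle\nabla\varphi(X-U)\mid U\rangle\\&\le\varphi(X)-pr^{p-2}\langle a\mid U\rangle+Cr^{p-2}\big(\|X-a\|+\|U\|\big)\|U\| .\end{aligned}$$
Take expectations and use (17), (18), and the Cauchy–Schwarz inequality. This gives
$$\mathsf E\|X-U\|^p\le r^p+r^{p-2}\big(C(w+1)-cw^2\big)\le r^p+C,$$
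and (14) follows from (16). □

**Theorem 5.2** *Suppose that $N\ge3$, that $p\in\,]0,2]$ satisfies (13), and that $(\varepsilon_n)_{n\ge0}\in\ell^p$. Then, for every problem and every starting point, the uncapped algorithm with errors (12) converges almost surely to a point in $S$.*

*Proof.* For each $z\in S$, the sequence $\|x_n-z\|^p+C\sum_{k\ge n}\varepsilon_k^p$ is a nonnegative supermartingale by (14), so it converges almost surely. Applying this to a countable dense subset of $S$, we find that, almost surely, $(\|x_n-z\|)$ converges for all $z\in S$. Since $\sum\varepsilon_n^2<+\infty$, the errors also tend to $0$ almost surely. Fix an outcome with both properties, and fix $z\in S$.

Suppose that $Q_n\ge\delta>0$ along a subsequence. Along it, (4) shows that $\|g_n\|$ is bounded away from $0$, while all displacements are bounded. Hence the difference between $x_{n+1}$ and the exact update $x_n'=x_n+\lambda Q_ng_n/\|g_n\|^2$ tends to $0$. However, by (4),
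$$\|x_n'-z\|^2\le r_n^2-\lambda(2-\lambda)\frac{Q_n^2}{\|g_n\|^2}\le r_n^2-\lambda(2-\lambda)\delta,$$
which contradicts the convergence of $(r_n)$.

Thus $Q_n\to0$, and the bounded orbit has a cluster point $\bar x\in S$. Since $(\|x_n-\bar x\|)$ converges, $x_n\to\bar x$. □

### 5.2. Divergence

The next example shows that the bound $q$ is a property of the algorithm itself. Its two displacements nearly cancel, so that their average is below the noise level over a wide range of distances. In that range $\|x_n\|$ behaves like a multiplicative random walk, which occasionally climbs all the way through it.

**Theorem 5.3** *Suppose that $N\ge2$ and $q<2$. Let $\kappa>0$ satisfy $\kappa q<1$, and put $\varepsilon_n=(n+1)^{-\kappa}$. Then there is a problem $(T_+,T_-)$ in $\mathbb R^N$, with $\operatorname{Fix}T_\pm=\{0\}$, on which the uncapped algorithm behaves as follows.*

(i) *Without errors, $x_{n+1}=(1-\lambda)x_n$.*

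(ii) *With the errors (12), $\sup_n\|x_n\|=+\infty$ almost surely, for every starting point.*

*If $N$ is even, $T_+$ and $T_-$ can be taken continuous.*

*Proof.* Fix $p\in\,]q,2[$ such that $\kappa p<1$, and put $\beta=p/2$.

*Step 1: The operators.* Let $J$ be a Borel map of the unit sphere into itself with $\langle J\hat x\mid\hat x\rangle\equiv0$. If $N$ is even, take $J$ linear. Let $\gamma\colon]0,+\infty[\,\to\,]0,+\infty[$ be a continuous nondecreasing function with $\gamma(r)\le r$, to be specified in Step 4. Set $T_\pm0=0$ and, for $x=r\hat x$ with $r>0$ and $\|\hat x\|=1$,
$$T_\pm x=x-\gamma(r)\hat x\pm\sqrt{\gamma(r)\big(r-\gamma(r)\big)}\,J\hat x. \tag{19}$$
Then
$$\|T_\pm x-x\|^2=r\gamma(r)=\langle-x\mid T_\pm x-x\rangle .$$
It follows that $\operatorname{Fix}T_\pm=\{0\}$, that $T_\pm\in\mathfrak T$, and that $T_\pm-\operatorname{Id}$ is demiclosed at $0$. The operators are continuous if $J$ is. Finally, $g=-\gamma(r)\hat x$ and $Q=r\gamma(r)$, which gives (i).

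*Step 2: A limiting multiplier.* Fix a unit vector $\hat x$ and a standard Gaussian vector $\xi$. For $s>0$, put
$$Z_s=\frac{\|\xi-(1-\lambda)s\hat x\|}{\|\xi-s\hat x\|},$$
and put $Z_\infty=|1-\lambda|$. We claim that there is $s_0\in\,]0,1]$ such that
$$(\forall s\in\,]0,s_0])\quad\mathsf EZ_s^p>1. \tag{20}$$
Apply Lemma 4.2 with $g=-s\hat x$, $b=\lambda g$, $\nu=0$, and $s\le1$. Then $F^\beta=Z_s^p$ and
$$\theta=\frac{s^2\tau t}{1+2t}\big(2t(1-\tau)\lambda^2-\lambda(2-\lambda)\big)\ge-\frac{s^2\tau t}{1+2t}\ge-\frac12 .$$
After division by $s^2$, the integrand in (9) is therefore bounded below by the integrable function $-2\tau(1+2t)^{-N/2-1}$. By Fatou's lemma,
$$\liminf_{s\downarrow0}\frac{\mathsf EZ_s^p-1}{s^2}\ge\int_0^\infty(1+2t)^{-N/2-1}\big(2t\beta^2\lambda^2-\beta\lambda(2-\lambda)\big)\,dt .$$
If $N=2$, the right-hand side is $+\infty$. If $N\ge3$, it equals $\beta\lambda^2(p-q)/(N(N-2))>0$ by (8). This proves (20).

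*Step 3: One-step estimates.* Consider a step from a point of norm $r>0$. Write $\gamma$ for $\gamma(r)$ and $r^+=\|x^+\|$. By rotational invariance, the law of $r^+$ depends only on the three numbers $(r,\gamma,\sigma)$. By (5),
$$\frac{r^+}{r}=\frac{\|Y-\lambda(\widetilde Q/Q)g\|}{\|Y\|}.$$
Suppose that $r/\sigma\to+\infty$ and $\gamma/\sigma\to s\in\,]0,+\infty]$. Then $Q/\sigma^2\to+\infty$, so $\widetilde Q/Q\to1$ in probability. Hence
$$r^+/r\to Z_s\quad\text{in law}. \tag{21}$$

Put $s_1=2^{-\kappa}s_0$ and fix $\chi\in\,]|1-\lambda|,1[$. We claim that there is $K\ge2$ such that, whenever $r\ge K\sigma$,
$$\gamma/\sigma\in[s_1,s_0]\quad\Rightarrow\quad\mathsf E\big((r^+)^p\,1_{\{r^+<Kr\}}\big)\ge(1+1/K)r^p, \tag{22}$$
$$\gamma/\sigma\ge s_1\quad\Rightarrow\quad\mathsf P(r^+<\chi r)\ge1/K. \tag{23}$$
We also claim that, for every $B>0$, there is $c_B>0$ such that
$$r\ge\sigma/c_B\ \text{ and }\ \gamma/\sigma\in[s_1,s_0]\quad\Rightarrow\quad\mathsf P(r^+>Br)\ge c_B. \tag{24}$$

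If one of these claims failed, there would be violating triples $(r,\gamma,\sigma)$ with $K\to+\infty$ or $c_B\to0$. Along a subsequence, (21) would hold with $s$ in the corresponding closed range. The portmanteau theorem would then give $\mathsf EZ_s^p\le1$, $\mathsf P(Z_s<\chi)=0$, or $\mathsf P(Z_s>B)=0$, respectively. The first contradicts (20). The other two are impossible because $Z_\infty<\chi$ and, for finite $s$, the support of $Z_s$ is $[0,+\infty[$. Note that $K$ and $c_B$ do not depend on the choice of the function $\gamma$.

*Step 4: The function $\gamma$.* Set $R_1=1$. Given $R_j$, choose a large integer $n_j$ as specified in Steps 5 and 6, and put
$$\bar\sigma_j=n_j^{-\kappa}/\sqrt2<R_j,\qquad R_{j+1}=\bar\sigma_j/2 .$$
Let $\gamma$ equal $s_1\bar\sigma_j$ on $[\bar\sigma_j,R_j]$ for each $j$. Interpolate affinely between these intervals, and extend it as a constant beyond $R_1$. This function meets the requirements of Step 1.

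*Stage $j$* consists of the iterations $n$ with $n_j\le n+1\le2n_j$. During it, $\sigma_n=\varepsilon_n/\sqrt2$ lies in $[2^{-\kappa}\bar\sigma_j,\bar\sigma_j]$. Therefore
$$\gamma(r)/\sigma_n\in[s_1,s_0]\ \text{ for } r\in[\bar\sigma_j,R_j],\qquad\gamma(r)/\sigma_n\ge s_1\ \text{ for } r\ge R_j. \tag{25}$$

*Step 5: An attempt to escape.* Fix $j$ and write $R=R_j$, $\bar\sigma=\bar\sigma_j$, and $\rho=K\bar\sigma$. In this step, $c_j$ and $C_j$ denote positive constants that may depend on $j$ and $R_j$, but not on $n_j$ or on later choices. We take $n_j$ large, so that in particular $2\rho<R/K$. Consider an iterate of norm $r\le j$ during stage $j$. All the steps below are understood to lie within that stage.

(a) Suppose that $R<r\le j$. By (23) and (25), the norm falls to at most $R$ within $C_j$ steps with probability at least $c_j$.

(b) Suppose that $r<2\rho$. Put $A=\max\{4K+2,\,8K/\lambda\}$ and fix a point of norm $A\bar\sigma$. Since $\varepsilon_n/\bar\sigma$ lies in a fixed compact subset of $]0,+\infty[$, both errors fall within $\bar\sigma$ of that point with probability at least $c_j$. The exact displacements have norm at most $r<2K\bar\sigma$. On this event, both inexact displacements and their average therefore have norms in $[A\bar\sigma/2,3A\bar\sigma/2]$. The step length lies between $4K\bar\sigma$ and $9A\bar\sigma$. Hence $r^+\in[2\rho,R]$ when $n_j$ is large.

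(c) Suppose that $2\rho\le r\le R/K$. Define $W(t)=t^p-\rho^p$ for $t\in[\rho,R]$, and $W(t)=0$ otherwise. By (22) and (25), a step from any point of norm $t\le R/K$ satisfies
$$\mathsf EW(r^+)\ge(1+1/K)W(t),$$
the inequality being trivial if $t<\rho$. Let $r^{(k)}$ be the norm after $k$ steps, and let $k^*$ be the first $k$ with $r^{(k)}>R/K$. The process $(1+1/K)^{-k}W(r^{(k)})$, stopped at $k^*$, is a submartingale. Consequently, after $l$ steps,
$$(2^p-1)\rho^p\le W(r)\le R^p\,\mathsf P\big(k^*\le l,\ r^{(k^*)}\le R\big)+R^p(1+1/K)^{-l}.$$
For a suitable $l\le C_j\log n_j$, the last term is at most half of the left-hand side. Thus the norm enters $]R/K,R]$ within $C_j\log n_j$ steps with probability at least $c_jn_j^{-\kappa p}$.

(d) Suppose that $R/K<r\le R$. Apply (24) with $B=jK/R$. When $n_j$ is large, $r^+>j$ with probability at least $c_j$.

Success in any of (a)–(c) leads to a later case in the list. By the strong Markov property, there is thus an integer $l_j\le C_j\log n_j$ with the following property. In any block of $l_j$ consecutive iterations of stage $j$, conditionally on the past, the norm exceeds $j$ at some time (endpoints included) with probability at least $c_jn_j^{-\kappa p}$.

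*Step 6: Conclusion.* Stage $j$ contains $\lfloor n_j/l_j\rfloor$ disjoint blocks of this length. Hence, for every starting point,
$$\mathsf P\Big(\sup_n\|x_n\|\le j\Big)\le\exp\big(-c_jn_j^{-\kappa p}\lfloor n_j/l_j\rfloor\big).$$
Since $\kappa p<1$, we can choose $n_j$ so large that the right-hand side is at most $2^{-j}$. Letting $j\to+\infty$ gives (ii). □

### 5.3. The critical exponent

**Definition 5.4** The pair $(N,\lambda)$ *tolerates $\ell^p$ errors* if the uncapped algorithm with errors (12) converges almost surely to a solution for every problem with Borel operators in $\mathbb R^N$, every starting point, and every positive sequence $(\varepsilon_n)_{n\ge0}\in\ell^p$.

**Corollary 5.5** *Let $N\ge2$, $\lambda\in\,]0,2[$, and*
$$p^*=\min\Big\{2,\ \frac{(N-2)(2-\lambda)}\lambda\Big\}.$$

(i) *$(N,\lambda)$ tolerates $\ell^p$ errors if $0<p<p^*$, and does not if $p>p^*$.*

(ii) *It tolerates $\ell^{p^*}$ errors if $0<q\le1$ or $q>2$.*

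(iii) *It tolerates $\ell^1$ errors if and only if $\lambda\le2(N-2)/(N-1)$. For $\lambda=1$, this means $N\ge3$.*

*Proof.* The positive assertions in (i) and (ii) follow from Theorem 5.2. Now let $p>p^*$.

If $q<2$, choose $\kappa>1/p$ with $\kappa q<1$ and apply Theorem 5.3.

If $q\ge2$, then $p>2$. Take $T_1=T_2=\operatorname{Id}$ and $\varepsilon_n=(n+1)^{-1/2}$. The vectors $(x_{n+1}-x_n)/\varepsilon_n$ are then independent, identically distributed, isotropic, and almost surely nonzero. Since $\sum\varepsilon_n^2=+\infty$, the orbit diverges almost surely by Kolmogorov's three-series theorem.

Finally, (i) and (ii) show that $\ell^1$ errors are tolerated exactly when $q\ge1$, which is (iii). □

**Remark 5.6** We conclude with comments on the scope of these results.

- For $\Lambda_n\equiv1$, one has $\mathsf E\|x^+-z\|^2\le r^2-\lambda(2-\lambda)Q+\lambda^2N\sigma^2$, so $\ell^2$ errors suffice in every dimension. By Corollary 5.5, unlimited extrapolation requires no additional accuracy when $\lambda<2(N-2)/N$, and requires a strictly smaller exponent when $\lambda>2(N-2)/N$.
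- Inequality (14) is an instance of stochastic quasi-Fejér monotonicity in the sense of [9], and the supermartingale argument in Theorem 5.2 is standard in that theory. The usual choice $p=2$ is not always available. If $q<2$, then (22) and Jensen's inequality show that (14) fails for every $p\in\,]q,2]$.
- The endpoint $p=q\in\,]1,2]$ is not decided here.
- Theorems 3.1(i) and 5.2 apply in particular to projectors. The matching examples use subgradient projectors and the operators (19), and we do not claim that the same thresholds are optimal for projectors alone. Theorem 5.2 is proved only for equal weights and isotropic Gaussian errors.
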